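# Worst-Case Convergence Rates for Stochastic Shortest Path Problems Under Weak Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-state stochastic shortest path problems under the weak conditions of Bertsekas and Yu: compactness and continuity, existence of a proper policy, and a real-valued optimal cost function. Value iteration, started above the optimal cost over proper policies, is known to converge to that cost, geometrically if some proper policy attains it. We determine how slow the convergence can be otherwise. Without further assumptions it can be arbitrarily slow. Suppose, however, that $m\ge1$ states have a polytope of controls, affine transition probabilities, and costs with Lipschitz gradient, while the other states have finitely many controls. Then the error after $k$ iterations is $O(k^{-1/(2^m-1)})$, and an example with quadratic costs shows that this exponent is best possible. If instead the $m$ states have an interval of controls and polynomial data of degree $d\ge2$, the same is true with $d^m$ in place of $2^m$. The upper bounds come from a product formula for the error in Bellman's inequality, to which each state contributes one factor. They also hold for damped value iteration from any initial condition, whose limit is some solution of Bellman's equation.

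## 1. INTRODUCTION

In a stochastic shortest path (SSP) problem, a Markov chain on $X=\{t,1,\ldots,n\}$ is controlled so as to minimize the total expected cost. A control $u\in U(x)$ at state $x$ has a real cost $g(x,u)$ and leads to $y$ with probability $p_{xy}(u)$. The state $t$ is absorbing and has zero cost. A stationary policy is *proper* if it reaches $t$ with probability one from every state.

The classical theory [BeT91] requires every improper policy to have infinite cost from some state. Bertsekas and Yu [BeY16] removed this requirement. They showed that the optimal cost over proper policies, $\hat J$, is the limit of value iteration (VI) started above it. It is also the limit of the optimal costs $J^*_\delta$ obtained by adding $\delta\downarrow0$ to the cost of each stage before termination. When some proper policy attains $\hat J$, they obtained a geometric rate for VI and an error bound that is linear in the Bellman residual. With infinite control sets such a policy need not exist, and their results then give no rate.

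In this paper we find out how far these results can be made quantitative. We introduce the *order* $d_x\ge1$ of a state $x$, defined through one-state problems. A state with finitely many controls has order 1. A state with a polytope of controls, affine transition probabilities, and a cost with Lipschitz gradient has order 2. A state with an interval of controls and polynomial data of degree $d$ has order $d$. For prescribed integer orders with

$$D=d_1d_2\cdots d_n\ge2,$$

we obtain the following worst-case behavior.

| Quantity | Worst case |
|---|---|
| Error after $k$ steps of VI from $J\ge\hat J$ | $k^{-1/(D-1)}$ |
| Error of $J^*_\delta$ | $\delta^{1/D}$ |
| Error of a vector $J\ge\hat J$ with Bellman residual $\delta$ | $\delta^{1/D}$ |
| Expected termination time that a proper policy needs to come within $\epsilon$ of $\hat J$ | $\epsilon^{-(D-1)}$ |

Each entry is an upper bound for every problem with these orders that satisfies the conditions of [BeY16], up to a constant that depends on the problem and on a bound for $J$. A single example attains all four.

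Section 2 gives the example, and Section 3 proves the upper bounds. Section 4 treats initial conditions that do not lie above $\hat J$.

### 1.1. Notation and Terminology

The cost of a possibly nonstationary policy is the upper limit of its expected $N$-stage costs, and $J^*$ is the infimum of this cost over policies. For a proper policy $\mu$, we write $J_\mu(x)$ for the cost and $N_\mu(x)$ for the expected termination time from $x$. Thus $\hat J=\inf_{\mu\text{ proper}}J_\mu$. For $J\in\Re^n$, let

$$H(x,u,J)=g(x,u)+\sum_{y=1}^np_{xy}(u)J(y),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$

Except in Example 4.2, we assume the following throughout.

**Weak SSP Conditions:**

(a) Each $U(x)$ is a compact metric space, on which the functions $p_{xy}(\cdot)$ are continuous and $g(x,\cdot)$ is lower semicontinuous.

(b) A proper policy exists.

(c) $J^*$ is real-valued.

We use these consequences, proved in Props. 2.1 and 2.2 of [BeY16]. The vector $\hat J$ is a real-valued fixed point of $T$. For $\delta>0$, $J^*_\delta$ is the unique real-valued solution of $J=TJ+\delta$, and it equals $J_\mu+\delta N_\mu$ for some proper $\mu$. Finally, $J^*_\delta\downarrow\hat J$ as $\delta\downarrow0$.

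It is convenient to measure costs relative to $\hat J$. The *reduced cost* is

$$r(x,u)=H(x,u,\hat J)-\hat J(x)\ge0,\qquad r(t,u)=0.$$

For vectors $v\in\Re^X$, which have a component at $t$ as well, define

$$(Fv)(x)=\min_{u\in U(x)}\Big[r(x,u)+\sum_{y\in X}p_{xy}(u)v(y)\Big].$$

If $v=J-\hat J$ and $v(t)=0$, then $F^kv=T^kJ-\hat J$. The mapping $F$ is monotone, concave, and nonexpansive in the sup-norm. It commutes with the addition of constants, and $F0=0$. We call

$$S=\{v\in\Re^X\mid v\le Fv\}$$

the set of *subsolutions*.

Norms and distances refer to the sup-norm, and $v^+$ is the componentwise positive part of $v$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the problem and on a bound $R$ for the norms of the vectors under consideration.

### 1.2. Background and Motivation

We first observe that some regularity is needed to obtain any rate.

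**Example 1.1 (Arbitrarily Slow Convergence)**

Let $1/2>\epsilon_1>\epsilon_2>\cdots$ tend to zero. Choose an increasing homeomorphism $\psi$ of $[0,1]$ with $\psi(2\epsilon_k)=1/(2k)$ for all $k$. Let $n=1$ and

$$U(1)=[0,1],\qquad p_{1t}(u)=u,\qquad g(1,u)=\int_0^u\psi^{-1}(s)\,ds.$$

Then $\hat J=\inf_{u>0}g(1,u)/u=0=J^*$. For $a\in[0,1]$, the function $ua-g(1,u)$ is maximized at $u=\psi(a)$, so $Ta\ge a-a\psi(a)$. It follows that $T^k1\ge a-ka\psi(a)$. Taking $a=2\epsilon_k$ gives $T^k1\ge\epsilon_k$ for every $k$.

Here the transition probabilities are affine, and the cost is convex and continuously differentiable. The Lipschitz assumption on the gradient in our results therefore cannot be dropped.

For finite control sets, Schweitzer and Federgruen [ScF79] proved that undiscounted VI converges geometrically whenever it converges. For compact control sets, Akian and Gaubert [AkG03] described the fixed points and the limiting periodic orbits in terms of critical classes. We use that notion in Section 4. Bounds such as those of Lee and Ryu [LeR25] concern the Bellman residual, which in our setting can be far smaller than the error.

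The closest lower bounds that we know concern two-player concurrent reachability games. Hansen, Koucký, and Miltersen [HKM09] constructed games in which good strategies need doubly exponentially small probabilities. Hansen, Ibsen-Jensen, and Miltersen [HIM14] proved doubly exponential lower and upper bounds for VI in such games. Our example combines their device of restarting a chain after each failure with the cheap but unlikely transition in Example 2.1 of [BeY16].

Exponents that are halved repeatedly also occur in error bounds for convex quadratic systems [WaP94] and linear matrix inequalities [Stu00]. More generally, facial reduction gives error bounds by composing one estimate for each reduction step [LLP23]. In that method a constraint may take part in several steps. The main point of our upper bound is that each state is charged only once. Moreover, its cost need be neither convex nor algebraic.

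The conversion of Hölder error bounds into convergence rates is known for averaged mappings in Hilbert space [BLT17]. That setting does not cover $T$, and we use concavity instead.

## 2. THE LOWER BOUND - A CHAIN WITH RESTARTS

In the following problem, each state raises the incentive to move toward $t$ to a power before passing it on to the next state.

**Example 2.1 (A Chain with Restarts)**

Fix positive integers $d_1,\ldots,d_n$ with product $D\ge2$, and identify $t$ with $0$. If $d_i\ge2$, let $U(i)=[0,1/2]$. Control $u$ at state $i$ costs $(d_i-1)u^{d_i}$. It leads to $i-1$ with probability $d_iu^{d_i-1}$, and to $n$ otherwise. If $d_i=1$, there is one control, which leads to $i-1$ at no cost.

In addition, a reward of 1 is received on termination. That is, $p_{1t}(u)$ is subtracted from the cost at state 1.

**Proposition 2.1:** Example 2.1 satisfies the weak SSP conditions, and $J^*=\hat J\equiv-1$. Moreover:

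(a) For all sufficiently small $\delta>0$, we have $J^*_\delta(n)-\hat J(n)\ge\delta^{1/D}$.

(b) For each $a\in(0,1/2]$, there is a vector $J^a$ with $\hat J\le J^a\le0$ such that

$$\|J^a-\hat J\|=a,\qquad \|J^a-TJ^a\|=a^D.$$

(c) VI started from zero satisfies

$$(T^k0)(n)-\hat J(n)\ge\tfrac14\,k^{-1/(D-1)},\qquad k\ge1.$$

(d) If $0<\epsilon\le1/4$ and a proper policy satisfies $J_\mu(n)\le\hat J(n)+\epsilon$, then $N_\mu(n)\ge2^{-D}\epsilon^{-(D-1)}$.

**Proof:** Every policy costs at least $-1$, and the policy that always uses $u=1/2$ is proper. Hence the weak SSP conditions hold. For $d\ge2$ and $0\le\Delta\le1/2$,

$$\max_{0\le u\le1/2}\big[du^{d-1}\Delta-(d-1)u^d\big]=\Delta^d,$$

with the maximum attained at $u=\Delta$. Write $v(i)=J(i)+1$ for $i\ge1$, and $v(0)=0$. Then

$$(TJ)(i)+1=v(n)-\big(v(n)-v(i-1)\big)^{d_i}\tag{2.1}$$

whenever $0\le v(n)-v(i-1)\le1/2$. This formula also holds when $d_i=1$.

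(a) Define $\Delta_n=0$ and $\Delta_{i-1}=(\delta+\Delta_i)^{1/d_i}$ for $i=n,\ldots,1$. These numbers tend to zero with $\delta$. For small $\delta$, Eq. (2.1) shows that $J(i)=-1+\Delta_0-\Delta_i$ solves $J=TJ+\delta$, so this vector is $J^*_\delta$. Letting $\delta\downarrow0$ gives $\hat J\equiv-1$, and hence $J^*\equiv-1$. Finally, $\Delta_0\ge\delta^{1/D}$.

(b) Let

$$J^a(i)=-1+a-a^{d_1\cdots d_i}\quad(i<n),\qquad J^a(n)=-1+a.$$

By Eq. (2.1), $TJ^a$ agrees with $J^a$ at the states $i<n$ and is smaller by $a^D$ at $n$.

(c) Since $J^a\le0$ and $TJ^a\ge J^a-a^D$, induction gives

$$T^k0\ge J^a-ka^D.\tag{2.2}$$

For $a=\frac12k^{-1/(D-1)}$, we have $a-ka^D\ge a/2$.

(d) We have $J^a(x)\le H(x,\mu(x),J^a)+a^D$ for every $x$. Summing along the trajectories of $\mu$ gives $J^a\le J_\mu+a^DN_\mu$. Evaluate this at $n$ with $a=2\epsilon$. **Q.E.D.**

When all $d_i=2$, the transition probabilities are affine and the costs are strongly convex quadratics. For small $\delta$, the perturbation error is then the $n$-fold radical

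$$J^*_\delta(n)-\hat J(n)=\sqrt{\delta+\sqrt{\delta+\cdots+\sqrt\delta}}\,.$$

With six states, a vector with residual $2^{-64}$ can have error $1/2$. By Eq. (2.2), the error of VI is still at least $1/4$ after $2^{62}$ iterations.

The bound in part (c) also applies to the usual variants of VI. Start with $J_0=0$. Let each $J_{k+1}(x)$ be a convex combination of earlier values at $x$ and of numbers $H(x,u,J')$, where $u$ is arbitrary and each $J'(y)$ is an earlier value at $y$. The same induction gives $J_k\ge J^a-ka^D$. This covers damped, anchored, and asynchronous VI. It also covers optimistic policy iteration, if each evaluation sweep counts as a step.

## 3. THE UPPER BOUND - A PRODUCT FORMULA

We now show that no way of connecting states of the given orders produces a worse exponent than Example 2.1.

### 3.1. The Order of a State

Fix a state $x\ne t$. For $B\subset X\setminus\{x\}$ and $w\in\Re^B$, let

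$$q(u)=\sum_{y\in B}p_{xy}(u),\qquad \phi(u)=r(x,u)+\sum_{y\in B}p_{xy}(u)w(y).$$

These are the termination probability and the one-stage cost of a one-state problem. In that problem a transition to $y\in B$ terminates at cost $w(y)$, and all other transitions return to $x$.

**Definition of Order:** State $x$ has *order* $d\ge1$ if for every $R>0$ there is a $c>0$ such that, for all $B$, all $w$ with $\|w\|\le R$, and all $a>0$,

$$\phi(u_0)=-a\,q(u_0)<0\ \text{ for some }u_0\quad\Longrightarrow\quad\min_{u\in U(x)}\phi(u)\le-ca^d.\tag{3.1}$$

In words, a gain of $a$ per termination implies a gain of $ca^d$ per stage. Since $r\ge0$, the hypothesis in (3.1) forces $a\le R$. Hence a state of order $d$ also has every larger order. Since $\phi(u)\ge0$ when $q(u)=0$, the definition implies that for all $s\ge0$,

$$\phi\ge-s^d\ \text{ on }U(x)\quad\Longrightarrow\quad\phi\ge-Ks\,q\ \text{ on }U(x).\tag{3.2}$$

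**Proposition 3.1:**

(a) If $U(x)$ is finite, then $x$ has order 1.

(b) If $U(x)$ is a polytope, the $p_{xy}(\cdot)$ are affine, and $g(x,\cdot)$ has a Lipschitz gradient, then $x$ has order 2.

(c) Let $U(x)$ be an interval and $d$ a positive integer. Then $x$ has order $d$ if $g(x,\cdot)$ and the $p_{xy}(\cdot)$ are polynomials of degree at most $d$. The same is true if the $p_{xy}(\cdot)$ are polynomials of degree at most $d-1$ and $g(x,\cdot)$ is $d$ times continuously differentiable.

(d) If $U(x)$, $g(x,\cdot)$, and the $p_{xy}(\cdot)$ are semialgebraic, then $x$ has some finite order.

**Proof:** Whenever $q(u_0)$ is bounded below by a positive constant, the choice $u=u_0$ verifies (3.1). This proves (a).

(b) By grouping vertices, write $u_0=(1-\tau_0)u'+\tau_0u''$. Here $u'$ is a convex combination of vertices where $q=0$, and $u''$ is a convex combination of vertices where $q>0$. If vertices of the first kind do not occur, then $q(u_0)\ge c$ and we are done.

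Let $b=q(u'')$, so that $c\le b\le1$, and let $\psi(\tau)=\phi\big((1-\tau)u'+\tau u''\big)$. Then

$$\psi(0)\ge0,\qquad\psi(\tau_0)=-ab\tau_0.$$

There is a constant $\Lambda\ge R$, independent of $w,u',u''$, such that $\psi(\tau)-\Lambda\tau^2$ is concave. Put $\tau_1=ab/(2\Lambda)\le1$. If $\tau_0\ge\tau_1$, then $\psi(\tau_0)\le-a^2b^2/(2\Lambda)$. Otherwise, concavity gives

$$\psi(\tau_1)\le-ab\tau_1+\Lambda\tau_1^2=-\frac{a^2b^2}{4\Lambda}.$$

(c) We may assume that $q$ has finitely many zeros, since otherwise it vanishes identically. It suffices to consider $u_0$ in a small one-sided neighborhood of a zero. After a translation and possibly a reflection, this neighborhood is $[0,\rho]$. We take $\rho$ so small that on $[0,2\rho]\subset U(x)$, $q(u)$ is $u^j$ times a positive polynomial. For $y\in B$ we have $0\le p_{xy}\le q$, so $p_{xy}(u)/u^j$ is a polynomial too.

Suppose that $r(x,\cdot)$ has a nonzero Taylor coefficient of order less than $j$ at 0. Then $r(x,u)/q(u)\to\infty$ as $u\downarrow0$. For small $\rho$, we get $\phi\ge0$ on $[0,\rho]$ for all $\|w\|\le R$, and there is nothing to prove.

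Suppose now that these coefficients vanish. The case $j=d$ can arise only under the first set of assumptions. In that case $\phi$ and $q$ are constant multiples of $u^d$, and we use $u=\rho$.

If $j\le d-1$, Taylor's formula with integral remainder shows that $r(x,u)/u^j$ is Lipschitz. Hence $\phi/q$ has a Lipschitz constant $\Lambda\ge R/\rho$ on $(0,2\rho]$, uniformly for $\|w\|\le R$. At $u=u_0+a/(2\Lambda)$, we have $\phi(u)/q(u)\le-a/2$ and $q(u)\ge ca^j$. Thus $\phi(u)\le-ca^{j+1}$, which suffices because $j+1\le d$ and $a\le R$.

(d) Fix $B$ with $q\not\equiv0$, and let

$$\alpha(w)=\sup_{q(u)>0}\big(-\phi(u)/q(u)\big)^+,\qquad\beta(w)=\max_u\big(-\phi(u)\big)^+.$$

Both functions are semialgebraic. They are also finite and convex, hence continuous, and $\alpha$ vanishes wherever $\beta$ does. For continuous semialgebraic functions with this property, Łojasiewicz's theorem ([BCR98], Theorem 2.6.6) gives a positive integer $d$ and a continuous function $h$ with $\alpha^d=h\beta$. Since $h$ is bounded on bounded sets, (3.1) follows. **Q.E.D.**

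The proof can be applied separately to the pieces of a control set. Thus a finite union of sets of these types has the largest of their orders.

### 3.2. An Error Bound for Bellman's Inequality

The next proposition is the basis of all our upper bounds.

**Proposition 3.2: (Product Formula)** Assume that each state $x=1,\ldots,n$ has order $d_x$, and let $D=d_1\cdots d_n$. Then for every $R$ there is a $K$ such that

$$\operatorname{dist}(v,S)\le K\,\|(v-Fv)^+\|^{1/D},\qquad\forall\ v\in\Re^X\text{ with }\|v\|\le R.$$

**Proof:** Write

$$G_x(u,v)=r(x,u)+\sum_{y\in X}p_{xy}(u)\big(v(y)-v(x)\big).$$

For $A\subset\{1,\ldots,n\}$, let $D_A=\prod_{x\in A}d_x$ and

$$S_A=\{v\mid G_x(u,v)\ge0\text{ for all }x\in A,\ u\in U(x)\}.$$

This set is closed and convex, and it contains 0. It is also closed under the addition of constants and under componentwise maxima.

We prove the following by induction on the size of $A$. If $\|v\|\le R$ and $G_x(u,v)\ge-\delta$ for all $x\in A$ and $u\in U(x)$, where $\delta\ge0$, then

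$$\operatorname{dist}(v,S_A)\le K\delta^{1/D_A}.\tag{3.3}$$

The proposition is the case $A=\{1,\ldots,n\}$. The assertion is trivial for $A=\emptyset$. Since $0\in S_A$, it is also trivial for $\delta>1$. Let $\delta\le1$ and $\sigma=\delta^{1/D_A}$.

Write $x\sim y$ if every vector in $S_A$ takes the same value at $x$ and $y$, and let

$$q_x(u)=\sum_{y\not\sim x}p_{xy}(u).$$

A state outside $A$ is equivalent only to itself, because its indicator function belongs to $S_A$.

*Step 1: A vector with slack proportional to $q_x$.* A convex set that is covered by finitely many hyperplanes lies in one of them. Hence some $h_0\in S_A$ takes different values on different equivalence classes. By scaling toward 0 and adding a constant, we may assume that $0\le h_0\le1$. Let $h=h_0^2/2$ componentwise. Expanding the square gives

$$G_x(u,h)=\big(1-h_0(x)\big)r(x,u)+h_0(x)G_x(u,h_0)+\tfrac12\sum_yp_{xy}(u)\big(h_0(y)-h_0(x)\big)^2.$$

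For $x\in A$, the first two terms are nonnegative. So there is a $\gamma>0$ with

$$G_x(u,h)\ge\gamma\,q_x(u),\qquad x\in A,\ u\in U(x).\tag{3.4}$$

*Step 2: Returning to $x$ does not use the constraint at $x$.* Let $x\in A$ and $y\sim x$. We claim that

$$w(y)\le w(x),\qquad\forall\ w\in S_{A\setminus\{x\}}.$$

Indeed, $w'=(w-w(x))^+$ belongs to $S_{A\setminus\{x\}}$. It also satisfies the constraints at $x$, because it is nonnegative and $w'(x)=0$. Therefore $w'\in S_A$, and $w'(y)=w'(x)=0$, which proves the claim.

By the induction hypothesis, $v$ is within $K\delta^{1/D_{A\setminus\{x\}}}=K\sigma^{d_x}$ of $S_{A\setminus\{x\}}$. Consequently,

$$v(y)-v(x)\le K\sigma^{d_x},\qquad x\in A,\ y\sim x.\tag{3.5}$$

*Step 3: Use of the order of $x$.* Remove the terms with $y\sim x$ from $G_x(u,v)$. Since $\delta\le\sigma^{d_x}$, Eq. (3.5) gives

$$r(x,u)+\sum_{y\not\sim x}p_{xy}(u)\big(v(y)-v(x)\big)\ge-K\sigma^{d_x},\qquad u\in U(x).$$

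By (3.2), the left-hand side is then at least $-K\sigma q_x(u)$.

Let $\tilde v(x)=\min_{y\sim x}v(y)$. Every class with more than one state lies in $A$, so Eq. (3.5) gives $\|\tilde v-v\|\le K\sigma$. Since $\tilde v$ is constant on classes, there is a constant $K_1$ such that

$$G_x(u,\tilde v)\ge-K_1\sigma\,q_x(u),\qquad x\in A,\ u\in U(x).\tag{3.6}$$

*Step 4: Restoring feasibility.* As in Robinson's argument [Rob75], we mix $\tilde v$ with the vector that has slack. Let $\theta=K_1\sigma/(\gamma+K_1\sigma)$. The function $G_x(u,\cdot)$ is affine, so Eqs. (3.4) and (3.6) imply that $(1-\theta)\tilde v+\theta h\in S_A$. This vector is within $K\sigma$ of $v$, which proves (3.3). **Q.E.D.**

### 3.3. Convergence Rate of Value Iteration

We will use an elementary fact about sequences.

**Lemma 3.1:** Let $R\ge a_0\ge a_1\ge\cdots\ge0$. Suppose that $a_{k+N}\le a_k/2$ whenever $a_k>0$ and $N\ge Ka_k^{-(D-1)}$. Then $a_k=O(k^{-1/(D-1)})$ if $D>1$, and $a_k$ tends to zero geometrically if $D=1$. The constants depend only on $R$, $K$, and $D$.

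**Proof:** The number of indices with $R2^{-j-1}<a_k\le R2^{-j}$ is $O(2^{j(D-1)})$. Summing over $j$, the number of indices with $a_k>\epsilon$ is $O(\epsilon^{-(D-1)})$ if $D>1$, and $O(\log(1/\epsilon))$ if $D=1$. **Q.E.D.**

**Proposition 3.3:** Under the assumptions of Prop. 3.2, the following hold, uniformly for $J$ in any bounded set.

(a) For $0<\delta\le1$, we have $\|J^*_\delta-\hat J\|\le K\delta^{1/D}$.

(b) For $J\ge\hat J$, we have $\|J-\hat J\|\le K\|(J-TJ)^+\|^{1/D}$.

(c) For $J\ge\hat J$ and $D>1$, we have $\|T^kJ-\hat J\|\le Kk^{-1/(D-1)}$. For $D=1$, the convergence is geometric.

(d) For $0<\epsilon\le1$, there is a proper policy with $J_\mu\le\hat J+\epsilon$ and $N_\mu\le K\epsilon^{-(D-1)}$.

**Proof:** If $s\in S$, then $J'=\hat J+s-s(t)$ satisfies $J'\le TJ'$. Iterating this inequality along any proper policy $\mu$ gives $J'\le J_\mu$. Hence $J'\le\hat J$, that is, $s\le s(t)$. Proposition 3.2 now yields

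$$\max_xv(x)\le2\operatorname{dist}(v,S)\le K\|(v-Fv)^+\|^{1/D}\tag{3.7}$$

for all $v$ with $v(t)=0$ and $\|v\|\le R$. This proves (b). Part (a) follows because $\hat J\le J^*_\delta\le J^*_1$ and $J^*_\delta-TJ^*_\delta=\delta$.

For (d), choose a proper $\mu$ with $J^*_\delta=J_\mu+\delta N_\mu$. By (a), the nonnegative vectors $J_\mu-\hat J$ and $\delta N_\mu$ are both at most $K\delta^{1/D}$, where we may assume $K\ge1$. Take $\delta=(\epsilon/K)^D$.

For (c), let $a_k=\|T^kJ-\hat J\|$, which is nonincreasing. Fix $k$. Let $w_0$ equal 0 at $t$ and $a_k$ elsewhere, and put $w_i=F^iw_0$. Then $w_0\ge w_1\ge\cdots\ge0$, and

$$0\le T^{k+N}J-\hat J\le w_N\le\bar w,\qquad\text{where }\ \bar w=\frac1N\sum_{i=0}^{N-1}w_i.$$

By concavity,

$$F\bar w\ge\frac1N\sum_{i=1}^Nw_i\ge\bar w-\frac{a_k}N.$$

Equation (3.7) gives $a_{k+N}\le K(a_k/N)^{1/D}$. This is at most $a_k/2$ when $N\ge(2K)^Da_k^{-(D-1)}$, so Lemma 3.1 applies. **Q.E.D.**

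By Prop. 3.1, state $i$ of Example 2.1 has order $d_i$. Thus, for every choice of integer orders with $D\ge2$, each part of Prop. 3.3 is matched by the corresponding part of Prop. 2.1. Taking $m$ of the orders equal to 2, or to $d$, and the others equal to 1 gives the sharp exponents stated in the abstract.

In particular, states with finitely many controls affect only the constant in the upper bound. A problem with one state of order 2 and any number of such states has VI error $O(1/k)$.

## 4. ARBITRARY INITIAL CONDITIONS

Outside the region $J\ge\hat J$, the mapping $T$ may have many fixed points, and VI may oscillate. We show that the exponent $1/D$ still governs the distance to the set of fixed points. The rate of Prop. 3.3(c) also persists once periodicity is excluded.

### 4.1. Convergence to a Fixed Point

Let $Z(x)=\{u\in U(x)\mid r(x,u)=0\}$. Consider the sets of states that carry an irreducible stochastic matrix whose row at each $x$ is a convex combination of the distributions $p_{x\cdot}(u)$, $u\in Z(x)$. The union of two intersecting sets of this kind is another one, as we see by averaging rows on the intersection. The maximal sets $E_j$ are therefore disjoint. Following [AkG03], we call them *critical classes*. One of them is $\{t\}$.

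Choose a matrix $Q_j$ as above for each class, so that

$$Fv\le Q_jv\quad\text{on }E_j.\tag{4.1}$$

We call the problem *aperiodic* if all the $Q_j$ can be chosen aperiodic. Let $E$ be the union of the critical classes, and let $\|\cdot\|_E$ be the sup-norm over $E$.

Part (a) of the next lemma and the last assertion of part (b) belong to the theory of [AkG03]. We include proofs for completeness.

**Lemma 4.1:**

(a) Every $s\in S$ is constant on each critical class. It agrees on $E$ with a fixed point $f$ of $F$ such that $\|f\|\le\|s\|$.

(b) For $\|v\|,\|w\|\le R$ and $k\ge1$,

$$\|F^kv-F^kw\|\le\max_{0\le i\le k}\|F^iv-F^iw\|_E+\frac Kk\,\|v-w\|.$$

In particular, any two fixed points satisfy $\|f-f'\|=\|f-f'\|_E$.

**Proof:** (a) On $E_j$ we have $s\le Q_js$, so $s$ is constant there by irreducibility. The sequence $F^is$ is nondecreasing and bounded in norm by $\|s\|$. Its limit is a fixed point, which equals $s$ on $E$ by Eq. (4.1).

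(b) Every nonempty $Y\subset X\setminus E$ contains a state $x$ at which each control in $Z(x)$ leaves $Y$ with positive probability. Otherwise, controls with zero reduced cost would produce a recurrent class inside $Y$.

We can therefore list the states outside $E$ as $y_1,y_2,\ldots$ so that the probability $\kappa_i(u)$ of moving from $y_i$ to $E\cup\{y_1,\ldots,y_{i-1}\}$ is positive for $u\in Z(y_i)$. By compactness and lower semicontinuity, there is a $\beta\in(0,1]$ with

$$r(y_i,u)+\kappa_i(u)\ge2\beta,\qquad\forall\ i,\ u\in U(y_i).$$

Consequently, under any policy and from any state outside $E$, the following event has probability at least $\beta^n$: within $n$ stages, the process either enters $E$ or first pays a reduced cost of at least $\beta$.

Now start at $x$ and use an optimal policy for the $k$-stage problem with costs $r$ and terminal cost $w$. Let $\tau$ be the entrance time into $E$, and let $\nu=\min\{\tau,k\}$. Then

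$$(F^kw)(x)=\mathbf E\Big[\sum_{i<\nu}r(x_i,u_i)+(F^{k-\nu}w)(x_\nu)\Big].\tag{4.2}$$

The expected sum of reduced costs in this formula is at most $2R$. Apply the preceding probability estimate to successive blocks of $n$ stages, and count the expected number of blocks in which the event occurs. This gives

$$\lfloor k/n\rfloor\,\beta^n\,P(\tau>k)\le1+2R/\beta,$$

so $P(\tau>k)\le K/k$.

For the same policy, Eq. (4.2) holds with $v$ in place of $w$ and with $\le$ in place of equality. Subtract the two relations, and separate the events $\tau\le k$ and $\tau>k$. This bounds $F^kv-F^kw$ from above as asserted. Exchanging $v$ and $w$ gives the other bound. For fixed points, let $k\to\infty$. **Q.E.D.**

**Proposition 4.1:** Under the assumptions of Prop. 3.2, the following hold, uniformly for $J$ in any bounded subset of $\Re^n$.

(a) The distance from $J$ to the set of fixed points of $T$ is at most $K\|J-TJ\|^{1/D}$.

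(b) If the problem is aperiodic, then $T^kJ$ converges to a fixed point $J_\infty$ of $T$. For $D>1$,

$$\|T^kJ-J_\infty\|\le Kk^{-1/(D-1)},$$

and for $D=1$ the convergence is geometric.

(c) For each fixed $\lambda\in(0,1)$, the conclusion of (b) holds for the damped iteration $J\mapsto(1-\lambda)J+\lambda TJ$, without the aperiodicity assumption.

**Proof:** (a) Let $v=J-\hat J$ with $v(t)=0$, and let $\delta=\|v-Fv\|$. We may assume that $\delta\le1$. Proposition 3.2 and Lemma 4.1(a) give a fixed point $f$ of $F$, of bounded norm, with $\|v-f\|_E\le K\delta^{1/D}$.

Fix $k$ so that the factor $K/k$ in Lemma 4.1(b) is at most $1/2$. Since $\|F^iv-v\|\le i\delta$, that lemma gives

$$\|v-f\|\le2k\delta+K\delta^{1/D}+\tfrac12\|v-f\|.$$

Thus $\|v-f\|\le K\delta^{1/D}$, and $\hat J+f-f(t)$ is the required fixed point of $T$.

(b) Let $\|v_0\|\le R$ and $v_k=F^kv_0$. Let $a_k$ be the distance from $v_k$ to the set of fixed points of $F$. This sequence is nonincreasing and at most $R$. We verify the hypothesis of Lemma 3.1. Since $\|v_k\|\le R$ for all $k$, it suffices to do so at $k=0$. Write $a=a_0>0$, and choose a fixed point $f$ with $\|v_0-f\|=a$. Then $\|v_k-f\|\le a$ for all $k$.

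We first find a long interval of time during which the iterates are nearly constant on $E$. Let $\eta\in(0,1)$; the constants $K$ below do not depend on $\eta$. Let $\xi_j$ be the invariant distribution of $Q_j$. Choose an integer $M\ge1/\eta$ such that, for all $j$ and $i\ge M$, each row of $Q_j^i$ is within $\eta$ of $\xi_j$ in the $\ell_1$ norm. Let $N\ge2M$.

By Eq. (4.1), the numbers

$$z_j(k)=\sum_{x\in E_j}\xi_j(x)v_k(x)$$

are nonincreasing in $k$. Each decreases by at most $2a$ in total. Hence, among the first $\lceil2(n+1)/\eta\rceil$ consecutive intervals of length $N$, there is one, say $[k,k+N]$, on which every $z_j$ decreases by at most $\eta a$.

Let $M\le i\le N$. Since $f$ is constant on $E_j$, we have

$$v_{k+i}\le Q_j^iv_k\le z_j(k)+\eta a\quad\text{on }E_j.$$

The nonnegative function $z_j(k)+\eta a-v_{k+i}$ has $\xi_j$-mean at most $2\eta a$. All components of $\xi_j$ are positive, so

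$$|v_{k+i}(x)-z_j(k)|\le K\eta a,\qquad x\in E_j,\quad M\le i\le N.\tag{4.3}$$

Next, let $\bar v$ be the average of $v_{k+i}$ over $M\le i<N$. By concavity,

$$F\bar v\ge\bar v+\frac{v_{k+N}-v_{k+M}}{N-M}\ge\bar v-\frac{4a}N.$$

Apply Prop. 3.2 to $\bar v$, and then Lemma 4.1(a). In view of Eq. (4.3), we obtain a fixed point $f'$, of norm at most $2R$, such that

$$\|v_{k+i}-f'\|_E\le b,\qquad M\le i\le N,\qquad\text{where }\ b=K\big(\eta a+(a/N)^{1/D}\big).$$

It follows that $\|f-f'\|=\|f-f'\|_E\le a+b$, and hence $\|v_{k+M}-f'\|\le2a+b$. Since $N-M\ge1/\eta$, Lemma 4.1(b) gives

$$a_{k+N}\le\|v_{k+N}-f'\|\le b+K\eta(2a+b)\le K_2\big(\eta a+(a/N)^{1/D}\big),$$

where $K_2\ge1$ is independent of $\eta$ and $N$.

Now fix $\eta=1/(4K_2)$. Let $N$ be the least integer that is at least $2M$ and at least $(4K_2)^Da^{-(D-1)}$. Then $a_{k+N}\le a/2$ and $k+N=O(a^{-(D-1)})$. Lemma 3.1 therefore applies.

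Finally, all iterates after time $k$ stay within $a_k$ of a fixed point nearest to $v_k$. Thus the iterates converge to a fixed point $v_\infty$, with $\|v_k-v_\infty\|\le2a_k$. Take $v_0=J-\hat J$ with $v_0(t)=0$.

(c) We use Schweitzer's aperiodicity transformation [Sch71]. The mapping $(1-\lambda)v+\lambda Fv$ has the same form as $F$, with reduced costs $\lambda r$ and an added self-transition of probability $1-\lambda$. The functions $\phi$ and $q$ in the definition of order are both multiplied by $\lambda$, so the orders are unchanged. The fixed points are also unchanged, and every critical class is aperiodic. The proof of (b) applies to this mapping. **Q.E.D.**

In Example 2.1, damped VI started from zero converges to $\hat J$, since $\hat J$ is the only fixed point in the region $J\ge\hat J$. The remark at the end of Section 2 therefore shows that the exponent in part (c) is sharp as well.

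### 4.2. Discussion: Two Limits of the Product Formula

One might expect undamped VI on a periodic problem to approach its limiting orbit at the rate of Prop. 4.1(b). This is false, because a single state can play different roles at different phases.

**Example 4.1 (Slower Convergence to a Periodic Orbit)**

There are four nonterminal states. At state 1, a control $u\in[0,1/2]$ costs $u^3$. It leads to 1 with probability $u$, to 3 with probability $u^2$, and to 2 otherwise. State 2 leads to 1, state 4 leads to 3, and state 3 offers a choice between 4 and $t$, all at no cost. The weak SSP conditions hold, and we may take $D=3$.

Start VI at $J=(0,0,-1,0)$. The values at states 3 and 4 alternate between $-1$ and 0. The numbers $b_k=1+(T^kJ)(1)$ satisfy

$$b_{k+1}=b_{k-1}+\min_u\big[u(b_k-b_{k-1})+u^2(\theta_k-b_{k-1})+u^3\big],$$

where $b_{-1}=b_0=1$, and $\theta_k$ is 0 for even $k$ and 1 for odd $k$.

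Since $0\le b_{k+1}\le b_{k-1}$, the even and odd subsequences converge. In the limit, the bracket is nonnegative for all $u$ and both parities. Its linear term forces the two limits to agree. Its quadratic term for even $k$ then forces them to be zero.

For $0<a\le1/2$, substitute in the bracket the sequence that equals $a$ at odd times and $a+a^2/4$ at even times. For even $k$, the bracket becomes $u(u-a/2)^2\ge0$. For odd $k$, it is at least $(u^2-ua^2)/4\ge-a^4/16$. Induction gives $b_k\ge a-ka^4/16$. Taking $a=\frac12k^{-1/3}$, we obtain

$$b_k\ge\tfrac14k^{-1/3},$$

whereas $D=3$ would correspond to the rate $k^{-1/2}$.

Without the weak SSP conditions, polynomial data need not give a polynomial rate at all. The next example belongs to the nonnegative cost model of Section 3.2 of [BeY16], where $J^*$ may take infinite values.

**Example 4.2 (Logarithmic Convergence)**

State 2 is absorbing and costs 1 per stage. At state 1, a control $u\in[0,1/3]$ is free. It leads to $t$ with probability $2u$, to 2 with probability $u^2$, and to 1 otherwise. Thus $J^*(1)=0$ and $J^*(2)=\infty$.

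Start VI at $J=(1/2,2)$, and let $a_k=(T^kJ)(1)$. The minimizing control is $a_k/(k+2-a_k)$, which gives

$$a_{k+1}=a_k-\frac{a_k^2}{k+2-a_k},\qquad\frac1{a_{k+1}}=\frac1{a_k}+\frac1{k+2-2a_k}.$$

Hence $a_k$ converges to $J^*(1)$, but $a_k\sim1/\ln k$.

## 5. CONCLUDING REMARKS

The geometric rate and the linear error bound of [BeY16] cannot be extended to general compact control sets, even with affine transition probabilities and strongly convex quadratic costs. For states of prescribed integer orders, the best possible replacements are determined by the product of those orders.

The proofs of Props. 3.1, 3.2, and 4.1 use only the compactness and continuity condition and the existence of a real-valued fixed point of $T$, which can take the place of $\hat J$. They therefore also apply to average cost problems whose optimality equation has a solution with constant gain, after the gain is subtracted from the costs.

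Several questions remain. We have not determined the worst exponent for convergence to a periodic orbit, which Example 4.1 shows to be different. For polynomial data in several control variables, Prop. 3.1(d) gives a finite order but not its best value. Finally, our upper bounds have constants that depend on the problem, and it would be useful to estimate them from the data.
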